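# Uncomputable optimal policies for partially observable restless bandits with restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discounted restless bandits in which each arm has finitely many hidden states and restarts when it is activated. Akbarzadeh and Mahajan showed that such arms are indexable and can be approximated by truncating their ages. We show that the multi-armed problem admits no exact algorithm. For every rational discount factor, we construct four fixed arms, one of which is played at each time, for which no optimal policy is a computable function of the ages. With five arms, it is undecidable whether the Whittle index policy is optimal from a given initial state. Both results hold whether or not the state is observed after a restart, and both use arms with non-monotone, periodic passive behavior. Conversely, if nothing is observed and the arms only deteriorate, then an eventually periodic schedule is optimal and the optimal cost can be computed exactly.

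## 1. Introduction

In machine maintenance, sensor polling and age-of-information scheduling [3], a few servers are shared among processes that drift while unattended and start afresh when served. These problems are restless bandits with restarts, and they are usually treated with the index heuristic of Whittle [2].

Akbarzadeh and Mahajan [1] studied such bandits when each arm has an arbitrary finite set of hidden states. In their model A nothing is observed, and in their model B the state is observed just after a restart. They proved indexability for both models. They also replaced the belief by the time since the last restart (together with the last observation in model B), bounded the error of truncating this time, and computed the index under monotonicity conditions. In their small experiments, the Whittle index policy matched the optimum. Threshold results for a single arm were later extended to Borel state spaces [4].

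It is natural to ask whether this structure yields an exact solution of the multi-armed problem, perhaps at great computational expense. The lower bounds that we know of leave this open. General restless bandits are PSPACE-hard [5], and the related monotone bandits are NP-hard [6]. Pinwheel scheduling, which corresponds to costs that are step functions of the age, is NP-hard [7] and, with deadlines in binary, PSPACE-complete [8]. Unobservable Markov decision processes are undecidable [9], even under ergodicity for the average cost [10]. However, those reductions store a long word of actions in the belief, and a restart erases it. In model A the whole state is a vector of ages, each arm's cost depends on its own age alone, and the arms interact only through the number of servers.

The contributions of this paper are the following.

- We construct four fixed restart arms with no computable optimal policy. For the same arms, it is undecidable whether the optimal cost is below a given rational number.
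- We prove that, with five arms, optimality of the Whittle index policy from a given state is undecidable.
- We prove that model A is exactly solvable, for any number of arms and servers, when the arms only deteriorate. This is the setting of the experiments on model A in [1].

Our construction stores a number in the time between two activations, an idea used for timed automata by Alur and Dill [11]. It codes computations by prime powers, following Minsky [12] and Conway [13]. The new step is to compare two consecutive time intervals using only separable discounted costs. Three arms measure the intervals and the sums of consecutive intervals, and their costs add up to the gap in an arithmetic–geometric mean inequality.

Section 2 describes the model. Section 3 states the negative results and Section 4 the positive one. Section 5 contains the proofs, and Section 6 concludes.

### 1.1 Notation

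Superscripts index arms and subscripts index time. Distributions are row vectors and costs are column vectors. All data are rational, and $0^0=1$. We omit the normalizing factor $1-\beta$ used in [1].

## 2. Model and Problem Formulation

### 2.1 Arms with restarts

An arm has a finite, ordered set of hidden states. When passive, it incurs the cost $\phi(x)$ and moves according to a matrix $P$. When played, it incurs the cost $\rho(x)$ and its next state is drawn from a fixed distribution $Q$. Exactly $m$ of the $n$ arms are played at each time $t\ge0$, and costs are discounted by $\beta\in(0,1)$. The following condition is Assumption 3 of [1].

**Assumption 1.** The functions $\phi$ and $\rho$ are non-negative and non-decreasing, and $\rho-\phi$ is non-increasing.

The *age* $k\ge1$ of an arm is the time since it was last played. In model A, the belief at age $k$ is $QP^{k-1}$. As in [1], the initial beliefs have this form. Since nothing is observed, a policy started from given ages produces a *schedule*, that is, a sequence $\mathbf a=(a_t)_{t\ge0}$ of $m$-element sets of arms. If $Q$ is a point mass, the observation in model B is constant and the two models coincide.

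### 2.2 Activation costs

Let $\psi=(I-\beta P)^{-1}\phi$. The *activation cost* of an arm is
$$R(k)=QP^{k-1}\tilde\rho,\qquad \tilde\rho=\rho-\psi+\beta(Q\psi)\mathbf 1. \tag{1}$$

**Lemma 1.** Suppose that the arm pays nothing when passive and pays $R(k)$ when played at age $k$. This changes the cost of all schedules by the same computable rational amount, which depends only on the initial age. Optimal schedules and Whittle indices are unchanged.

*Proof.* We use potential shaping [14]. Add $\beta\,\mathbb E[\psi(X_{t+1})\mid X_t,A_t]-\psi(X_t)$ to the arm's cost at time $t$, where $X_t$ is its state and $A_t$ its action. The passive cost becomes $0$ and the active cost becomes $\tilde\rho$. The added terms telescope to $-\mathbb E\psi(X_0)$, whatever the actions and whatever penalty is charged for playing. ∎

The next lemma is a variant of the embedding of linear recurrences in Markov chains [15].

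**Lemma 2.** Suppose that $R(1)$ is rational and that, for some $L$, rationals $C_{r\nu}$ and rationals $\theta_\nu\in[0,1]$,
$$R(2+r+Lj)=\sum_{\nu=1}^{D}C_{r\nu}\theta_\nu^{\,j},\qquad 0\le r<L,\ j\ge0. \tag{2}$$
Then $R$ is the activation cost of an arm that satisfies Assumption 1 and whose $Q$ is a point mass.

*Proof.* Take a start state $*$, an absorbing state $\dagger$, and states $(\nu,r)$. Let $Q=\delta_*$. From $*$, move to $(\nu,0)$ with $\nu$ uniform. From $(\nu,r)$ with $r<L-1$, move to $(\nu,r+1)$. From $(\nu,L-1)$, move to $(\nu,0)$ with probability $\theta_\nu$, and to $\dagger$ otherwise.

Put $\xi(*)=R(1)$, $\xi(\dagger)=0$ and $\xi(\nu,r)=DC_{r\nu}$. Then $QP^{k-1}\xi=R(k)$. Define
$$\phi=\beta P\xi-\xi+\kappa\mathbf 1,\qquad \rho=(\beta Q\xi+\kappa)\mathbf 1,$$
with $\kappa$ large enough to make both non-negative. Then $\psi=-\xi+\kappa\mathbf 1/(1-\beta)$, and (1) gives $\tilde\rho=\xi$. Ordering the states by $\phi$ gives Assumption 1, because $\rho$ is constant. ∎

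The form (2) is preserved when finitely many values are changed: enlarge $L$ and add a term with $\theta_\nu=0$.

**Problem 1.** Given initial ages $\mathbf k$, find a schedule that minimizes
$$J(\mathbf k,\mathbf a)=\sum_{t\ge0}\beta^t\sum_{i\in a_t}R^i(k^i_t).$$

The minimum exists by compactness, and we denote it by $V(\mathbf k)$.

### 2.3 Whittle index policy

Consider one arm alone, with an extra penalty $\lambda$ for each play. As in [1], its Whittle index $w(k)$ is the infimum of the $\lambda$ for which the passive action is strictly better at age $k$. Every restart arm is indexable [1, Theorem 1]. The Whittle index policy plays the $m$ arms with the largest indices.

## 3. Limits of exact scheduling

**Theorem 1.** For every rational $\beta\in(0,1)$, there are four arms satisfying Assumption 1 such that the following hold with $m=1$, in both model A and model B.

1. No algorithm, given $\mathbf k$, outputs an arm that some optimal schedule from $\mathbf k$ plays first. In particular, no optimal policy is computable.
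2. Given $\mathbf k$ and a rational $v$, it is undecidable whether $V(\mathbf k)<v$.
3. For some $\mathbf k$, no optimal schedule is eventually periodic.

**Theorem 2.** Fix a rational $\beta\in(0,1)$, $m=1$, and either observation model. Given five arms satisfying Assumption 1 and their initial ages, it is undecidable whether the Whittle index policy is optimal from these ages. This remains true when the policy never has to break a tie.

The proofs are in Sections 5.1 and 5.2.

#### Some remarks

1. Truncating the ages at $\ell$, as in [1], gives a finite dynamic program that can be solved exactly. By Theorem 1, no computable choice $\ell=\ell(\mathbf k)$ makes the first action of the truncated multi-armed problem always optimal.
2. The obstruction concerns exact optimality only. Optimizing over the first $T$ steps gives an error $O(\beta^T)$.
3. Theorem 1 extends to all $m\ge1$ and $n\ge m+3$. Add $m-1$ arms with $R\equiv-B$ and $n-m-3$ arms with $R\equiv B$. First omitting one of the former, or playing one of the latter, at time $t$ loses at least $B\beta^t$. It gains only $O(\beta^t)$ on the four original arms, so it is never optimal for large $B$.

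## 4. Ageing arms

Call an arm *ageing* if its activation cost is non-increasing.

The proof of the threshold theorem in [1] uses, besides Assumption 1, that $P$ stochastically dominates the identity. This means that the hidden state never moves down. Such an arm is ageing. Indeed, (1) can be written as
$$R(k)=QP^{k-1}(\rho-\phi)-\sum_{j\ge1}\beta^jQP^{k-1+j}\phi+\beta Q\psi,$$
where $QP^{k-1}(\rho-\phi)$ is non-increasing in $k$ and each $QP^{k-1+j}\phi$ is non-decreasing.

**Theorem 3.** Consider model A with ageing arms and any $m<n$.

1. There is a finite set of eventually periodic schedules that contains an optimal schedule for every $\mathbf k$.
2. There is an algorithm that, given the arms, $\beta$, $m$ and $\mathbf k$, outputs the rational number $V(\mathbf k)$ and an eventually periodic optimal schedule.

The proof is in Section 5.3. Thus all three conclusions of Theorem 1 fail for ageing arms in model A. Periodic optimal schedules are known for average-cost maintenance with linearly growing costs [16]. Here the costs are bounded, so an arm may be abandoned forever, and the difficulty is to control very old arms.

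## 5. Proof of Main Results

### 5.1 Proof of Theorem 1

#### 5.1.1 Arithmetic programs

A *program* consists of an integer $d\ge2$, a set $H$ of residues modulo $d$, and integers $\sigma(u,\varepsilon)>d$. Here $u\ge1$ and $\varepsilon\in\{0,1\}$, and $\sigma$ depends on $u$ only through $u\bmod d$. We write $u\in H$ when the residue of $u$ lies in $H$.

A *run* is a sequence $(u_0,\varepsilon_0),(u_1,\varepsilon_1),\dots$ of positive integers and bits with
$$d\,u_{j+1}=\sigma(u_j,\varepsilon_j)\,u_j .$$
It stops at the first $u_j\in H$, and it is infinite if there is no such $j$. Along a run, $u_j$ is strictly increasing.

Let $E_\varepsilon$ be the set of $e$ such that the $e$-th Turing machine halts on the empty tape with output $\varepsilon$. The sets $E_0$ and $E_1$ are disjoint and recursively enumerable, and no decidable set contains $E_0$ and avoids $E_1$ [17]. Consequently $E_0\cup E_1$ is undecidable.

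**Lemma 3.** There are a program and a computable map $e\mapsto u(e)$ with the following property. For all $e$ and $\varepsilon$, runs starting with $(u(e),\varepsilon)$ exist. They are all finite if $e\in E_\varepsilon$, and all infinite otherwise.

*Proof.* Take a register machine [12] whose first instruction, which is never revisited, jumps according to a bit $\varepsilon$. It jumps to a routine that halts exactly when the initial content $e$ of register 1 is in $E_\varepsilon$. Every other instruction halts, increments a register, or tests a register and decrements it if it is non-zero. These instructions ignore the bit.

Assign distinct primes to the instructions and registers, and let $d$ be their product. Let $p>d$ be a prime. Code the configuration at step $j$ by the product of $p^j$, the prime of the current instruction, and each register's prime raised to the content of that register.

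The code modulo $d$ determines the instruction and the set of empty registers. Hence one step multiplies the code by $pq$, where the fraction $q$ depends only on this residue and on $\varepsilon$, and $dq$ is a positive integer. Set $\sigma=dpq$. On residues where no step is defined, set $\sigma=dp$. Let $H$ consist of the residues divisible by the prime of a halting instruction, and let $u(e)$ code the initial configuration. ∎

Fix this program for the rest of the proof.

#### 5.1.2 Comparing two intervals

Let $\gamma=\beta^{14}$. For $\mu>0$, define
$$f_\mu(x)=\frac{\gamma^{2\mu x}}{2\mu+1},\qquad h_\mu(s)=\frac{2\mu+2}{2\mu+1}\,\gamma^{\mu s/(\mu+1)},$$
$$\Psi_\mu(x,y)=f_\mu(x)+\gamma^{y}\bigl(\gamma^y-h_\mu(x+y)\bigr).$$
We use only the finitely many values $\mu=\sigma(u,\varepsilon)$ and $\mu=1/d$.

**Lemma 4.** There is a rational $\eta>0$ such that, for each of these $\mu$, we have $\Psi_\mu(x,y)=0$ if $y=\mu x$, and $\Psi_\mu(x,y)>\eta\gamma^{2y}$ if $\mu x-y$ is a non-zero integer.

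*Proof.* With $\delta=\mu x-y$,
$$\gamma^{-2y}\,\Psi_\mu(x,y)=\frac{\gamma^{2\delta}+(2\mu+1)-(2\mu+2)\gamma^{\delta/(\mu+1)}}{2\mu+1}.$$
Apply the arithmetic–geometric mean inequality to $\gamma^{2\delta}$ and $1$, with weights proportional to $1$ and $2\mu+1$. It shows that the right side is non-negative and vanishes only at $\delta=0$. The right side tends to $1$ as $\delta\to+\infty$ and to $+\infty$ as $\delta\to-\infty$. Its infimum over non-zero integers is therefore positive. ∎

#### 5.1.3 The four arms

The arms are $\mathsf F,\mathsf X,\mathsf Y,\mathsf Z$. The table lists their *allowed* ages and the corresponding activation costs. In it, $u,z,s$ are positive integers and $\varepsilon\in\{0,1\}$.

| Arm | Age | Condition | Activation cost |
|---|---|---|---|
| $\mathsf F$ | $k$ | $k\ne2$ | $0$ |
| $\mathsf X$ | $14u+7\varepsilon+3$ | $u\notin H$ | $\beta^{-7\varepsilon-3}\gamma^u+f_{\sigma(u,\varepsilon)}(u)$ |
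| $\mathsf X$ | $14u+7\varepsilon+3$ | $u\in H$ | $\beta^{-7\varepsilon-3}\gamma^u-\eta\gamma^{du}$ |
| $\mathsf X$ | $14z+4$ | $d$ divides $z$ | $\beta^{-4}\gamma^z+f_{1/d}(z)$ |
| $\mathsf Y$ | $14s+7\varepsilon+7$ | $s\notin H$ and $\sigma(s,\varepsilon)+1$ divides $s$ | $-\beta^{-5}h_{\sigma(s,\varepsilon)}(s)$ |
| $\mathsf Z$ | $14s+7\varepsilon+7$ | $d+1$ divides $s$ | $-\beta^{-7\varepsilon-4}h_{1/d}(s)$ |

These costs are bounded below by $-C$ for some rational $C>0$. Every other age is *forbidden* and costs
$$K=\frac{2C}{\beta^3(1-\beta)}.$$

The divisibility conditions make every exponent of $\gamma$ in the table an integer. Let $L$ be a common multiple of $14d$, $14(d+1)$ and all the numbers $14(\sigma(u,\varepsilon)+1)$. On each residue class modulo $L$, each cost is eventually a sum of at most two geometric sequences with rational ratios in $[0,1]$. Lemma 2 therefore realizes all four arms, with $Q$ a point mass.

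We call an allowed age of $\mathsf X$ a *data interval* of size $u$ and bit $\varepsilon$ if it equals $14u+7\varepsilon+3$. We call it a *link interval* of size $z$ if it equals $14z+4$.

For $u\ge1$, put $t_0=-(14u+3)$ and $t_{-1}=t_0-(14du+4)$. Let $\mathbf k(u)$ be the ages at time $0$ when $\mathsf F,\mathsf X,\mathsf Y,\mathsf Z$ were last played at times $-1,\ t_0,\ t_0+1,\ t_{-1}+1$, respectively. Thus
$$\mathbf k(u)=\bigl(1,\ 14u+3,\ 14u+2,\ 14(d+1)u+6\bigr).$$
We regard $t_0-t_{-1}$ as a link interval of size $du$. Define
$$v(u)=-\beta^{t_0}f_{1/d}(du)=-\frac{d}{d+2}\,\beta^{14u-3}.$$

#### 5.1.4 The shape of an optimal schedule

A schedule is *admissible* if it plays no arm at a forbidden age.

**Lemma 5.** The following hold from $\mathbf k(u)$.

(a) Every optimal schedule is admissible.

(b) Let an admissible schedule play $\mathsf X$ at times $t_1<t_2<\cdots$, of which there may be finitely many. For odd $j$, the interval $t_j-t_{j-1}$ is a data interval and $\mathsf Z$ is played at $t_j+1$. For even $j$, it is a link interval and $\mathsf Y$ is played at $t_j+1$. At all other times $\mathsf F$ is played.

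*Proof.* The allowed ages of $\mathsf X,\mathsf Y,\mathsf Z$ are at least $17$. So a stretch of consecutive allowed plays without $\mathsf F$ has length at most three and consists of distinct arms.

(a) Let $\tau$ be the time of the first forbidden play, and let $t'\ge-1$ be the last time before $\tau$ at which $\mathsf F$ is played. Then $t'+1\ge\tau-3$. The cost from time $t'+1$ on is at least
$$K\beta^\tau-\frac{C\beta^{\tau-3}}{1-\beta}>0.$$
Playing $\mathsf F$ forever from time $t'+1$ costs $0$, so the schedule is not optimal.

(b) All congruences are modulo $7$. The allowed ages of $\mathsf Y$ and $\mathsf Z$ are multiples of $7$. Hence $\mathsf Y$ is played only at times $\equiv t_0+1\equiv5$, and $\mathsf Z$ only at times $\equiv t_{-1}+1\equiv1$.

Consider a maximal stretch without $\mathsf F$. It cannot have length one, because age $2$ is forbidden for $\mathsf F$. It cannot contain both $\mathsf Y$ and $\mathsf Z$, whose times are at least three apart. So it consists of $\mathsf X$ and one of $\mathsf Y,\mathsf Z$ at adjacent times. It follows that $t_j\equiv0,2,4$ or $6$.

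Data intervals are $\equiv3$ and link intervals are $\equiv4$. If $t_{j-1}\equiv4$, the only possibility is a data interval and $t_j\equiv0$, with $\mathsf Z$ at $t_j+1$. If $t_{j-1}\equiv0$, the only possibility is a link interval and $t_j\equiv4$, with $\mathsf Y$ at $t_j+1$. Since $t_0\equiv4$, the claim follows by induction. ∎

#### 5.1.5 The cost of an admissible schedule

Consider an admissible schedule that plays $\mathsf X$ exactly $N$ times, where $0\le N\le\infty$. Let $x_j$ be the size of the interval $t_j-t_{j-1}$, so that $x_0=du$. Put $\mu_j=1/d$ for a link interval, and $\mu_j=\sigma(x_j,\varepsilon)$ for a data interval with bit $\varepsilon$.

Call the schedule *faithful* if both of the following hold:

- $x_{j+1}=\mu_jx_j$ for all $0\le j<N$;
- either $N=\infty$, or the last interval is a data interval whose size is in $H$.

**Lemma 6.** Taking the sizes and bits of the data intervals maps the faithful schedules onto the runs with $u_0=u$. An admissible schedule has cost

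- less than $v(u)$ if it is faithful and $N<\infty$;
- equal to $v(u)$ if it is faithful and $N=\infty$;
- greater than $v(u)$ if it is not faithful.

*Proof.* Let $0\le j<N$. The arm played at $t_{j+1}+1$ has age
$$t_{j+1}-t_{j-1}=14(x_j+x_{j+1})+7\varepsilon+7,$$
where $\varepsilon$ is the bit of the data interval among intervals $j$ and $j+1$.

Suppose that interval $j$ is the data interval. Then this arm is $\mathsf Y$, and $s=x_j+x_{j+1}\equiv x_j\pmod d$. So $x_j\notin H$ and $\sigma(s,\varepsilon)=\mu_j$. In particular, a data interval with size in $H$ must be the last interval. Hence the data intervals of a faithful schedule form a run starting from $x_1=u$.

Conversely, given a run with $u_0=u$, use its terms as the data intervals, and insert a link of size $du_{i+1}$ between $u_i$ and $u_{i+1}$. Then $t_1=7\varepsilon_0\ge0$. Arm $\mathsf Y$ is played with $s=(\sigma(u_i,\varepsilon_i)+1)u_i$, arm $\mathsf Z$ with $s=(d+1)u_i$, and arm $\mathsf F$ at ages $1$ and $3$. This schedule is admissible and faithful.

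We now compute the cost. Each cost of $\mathsf X$ in the table has two terms. For $0\le j<N$, group together:

- the second term at time $t_j$;
- the first term at time $t_{j+1}$;
- the cost of $\mathsf Y$ or $\mathsf Z$ at time $t_{j+1}+1$.

The negative powers of $\beta$ in the table cancel the offsets in the interval lengths. The discounted sum of the group is therefore
$$\beta^{t_j}\Bigl[f_{\mu_j}(x_j)+\gamma^{x_{j+1}}\bigl(\gamma^{x_{j+1}}-h_{\mu_j}(x_j+x_{j+1})\bigr)\Bigr].$$
The term at the negative time $t_0$ is not actually paid, and removing it contributes $v(u)$. All sums converge absolutely, so
$$J=v(u)+\sum_{0\le j<N}\beta^{t_j}\Psi_{\mu_j}(x_j,x_{j+1})+\Theta. \tag{3}$$
Here $\Theta=0$ if $N=\infty$. If the last interval is a data interval with size in $H$, then $\Theta=-\eta\beta^{t_N}\gamma^{dx_N}$. Otherwise $\Theta=\beta^{t_N}f_{\mu_N}(x_N)>0$.

Each $\mu_jx_j-x_{j+1}$ is an integer, so Lemma 4 applies to every term of the sum. This settles all cases except that of an unfaithful schedule with $\Theta<0$.

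In that case, let $j$ be the last index with $x_{j+1}\ne\mu_jx_j$. After it, the sizes are multiplied alternately by a number greater than $d$ and by $1/d$, in one order or the other. Hence $dx_N\ge x_{j+1}$. Also $t_N\ge t_{j+1}\ge t_j+14x_{j+1}$. Therefore
$$|\Theta|\le\eta\beta^{t_j}\gamma^{2x_{j+1}}<\beta^{t_j}\Psi_{\mu_j}(x_j,x_{j+1}),$$
and (3) gives $J>v(u)$. ∎

#### 5.1.6 Completion of the proof

Take $u=u(e)$. Lemmas 3, 5 and 6 give
$$V(\mathbf k(u))<v(u)\ \text{ if }e\in E_0\cup E_1,\qquad V(\mathbf k(u))=v(u)\ \text{ otherwise}. \tag{4}$$
This proves part 2.

If $e\in E_\varepsilon$, every optimal schedule is faithful and corresponds to a finite run. That run has $\varepsilon_0=\varepsilon$, so $t_1=7\varepsilon$. Thus every optimal schedule starts with $\mathsf X$ when $e\in E_0$, and with $\mathsf F$ when $e\in E_1$. An algorithm as in part 1 would separate $E_0$ from $E_1$, which is impossible.

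If $e\notin E_0\cup E_1$, every optimal schedule corresponds to an infinite run. It plays $\mathsf X$ infinitely often, at unbounded intervals. This proves part 3. ∎

### 5.2 Proof of Theorem 2

We slow the previous instance down by a factor of two and add a fifth arm. That arm either leaves the computation its time slots or blocks them, and the Whittle index policy always blocks them.

#### 5.2.1 The five arms

Take the four arms of Section 5.1 for the discount factor $\beta^2$, with their constants $C$ and $K$. Note that $K>C/(1-\beta)$. For a given $e$, write $\mathbf k=\mathbf k(u(e))$ and $v=v(u(e))<0$, and let $V_0$ be the optimal cost of this four-arm instance.

For $\mathsf X,\mathsf Y,\mathsf Z$, let the new cost at age $2k$ be the old cost at age $k$, and let every odd age cost $K$. Let $\mathsf F$ cost $K$ at age $4$ and $0$ at all other ages. Give each of these four arms the initial age $2k^i-1$.

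Choose a rational $M$ with
$$\beta^3(1-\beta)^2M>K+C,\qquad \beta^2(1-\beta^2)M>C+1.$$
The fifth arm $\mathsf W$ has initial age $3$ and activation costs
$$R^{\mathsf W}(2)=-(1-\beta^2)M,\qquad R^{\mathsf W}(3)=(1-\beta)\beta^2M-\beta v>0,$$
and $R^{\mathsf W}(k)=0$ otherwise. Lemma 2 realizes all five arms.

Call a play of $\mathsf W$ at age $2$ a *reward*. Rewards are at least two steps apart. So if none occurs before time $t$, their total discounted cost is at least $-\beta^tM$, with equality when they occur at $t,t+2,t+4,\dots$

#### 5.2.2 The optimal cost

The schedule $\mathsf F,\mathsf W,\mathsf F,\mathsf W,\dots$ costs $-\beta^3M$. We claim that an optimal schedule plays $\mathsf W$ exactly at the even times or exactly at the odd times.

If $\mathsf W$ is played at neither time $0$ nor time $1$, there is no reward before time $4$. The cost is then at least $-\beta^4M-C/(1-\beta)$, which exceeds $-\beta^3M$.

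Otherwise, suppose that $\mathsf W$ is played at some time $t$ and that its next play is not at $t+2$. The cost after time $t$ is at least
$$-\beta^{t+3}M-\frac{C\beta^{t+1}}{1-\beta}.$$
Continuing with $\mathsf F,\mathsf W,\mathsf F,\mathsf W,\dots$ instead costs at most
$$-\beta^{t+2}M+\frac{K\beta^{t+1}}{1-\beta},$$
which is smaller by the choice of $M$. This proves the claim.

Suppose that $\mathsf W$ occupies the odd times. The first play of any of $\mathsf X,\mathsf Y,\mathsf Z$ is then at an odd age and costs $K>C/(1-\beta)$, which later plays cannot recover. So the best cost is $-\beta^3M$.

Suppose that $\mathsf W$ occupies the even times. The odd times then reproduce the four-arm instance. The best cost is
$$R^{\mathsf W}(3)-\beta^2M+\beta V_0=-\beta^3M+\beta(V_0-v).$$

By (4), the schedule $\mathsf F,\mathsf W,\mathsf F,\mathsf W,\dots$ is optimal if and only if $e\notin E_0\cup E_1$.

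#### 5.2.3 The Whittle indices

The single-arm action values are continuous in $\lambda$. So if the passive action is strictly better at $\lambda=0$, the index is negative. We use the following five bounds.

1. *All indices of $\mathsf F,\mathsf X,\mathsf Y,\mathsf Z$ are at most $C$.* For $\lambda>C$, every play has positive cost.
2. *The indices of $\mathsf X,\mathsf Y,\mathsf Z$ are negative at odd ages.* At $\lambda=0$, playing costs at least $K-\beta C/(1-\beta)>0$, while never playing costs $0$.
3. *The index of $\mathsf F$ is non-negative at ages $1$ and $2$.* For $\lambda<0$, always playing costs $\lambda/(1-\beta)$, which is the least possible.
4. *The index of $\mathsf W$ is negative at ages $1$ and $3$.* Let $\lambda=0$. At age $1$, playing costs $-\beta^2M$, while waiting one step achieves $-\beta M$. At age $3$, playing costs $-\beta^3M-\beta v$, while waiting one step achieves $-\beta^3M$.
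5. *The index of $\mathsf W$ exceeds $C$ at ages $2$ and $4$.* Let $\lambda\le C+1$, and let $\Omega$ be $\lambda$ plus the optimal discounted cost that follows a play. Playing every second step shows that $\Omega\le\lambda/(1-\beta^2)-\beta^2M<0$. Playing now costs at most $\Omega$. Waiting costs at least $\beta\Omega>\Omega$, because $R^{\mathsf W}(k)\ge0$ for $k\ge3$.

It follows by induction that the Whittle index policy plays $\mathsf F,\mathsf W,\mathsf F,\mathsf W,\dots$ without ties. At even times, $\mathsf F$ has the only non-negative index. At odd times, $\mathsf W$ has the only index above $C$.

So the policy is optimal if and only if $e\notin E_0\cup E_1$. The instance is computable from $e$, and the theorem follows. ∎

### 5.3 Proof of Theorem 3

Allow the age $\infty$, with $\infty+1=\infty$ and $R^i(\infty)=\lim_kR^i(k)$. Give $\{1,2,\dots,\infty\}$ the topology of the one-point compactification.

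The pairs $\omega=(\mathbf k,\mathbf a)$ form a compact metric space. On it, $J$ is continuous, and so is the shift $S$ that advances time by one step. Hence $V$ is continuous, and the set $\mathcal O$ of pairs with $J=V$ is compact. By the principle of optimality, $S\mathcal O\subseteq\mathcal O$. Since the arms are ageing, $V$ is non-increasing in each age.

#### 5.3.1 Proof of Theorem 3, Part 1

Call an age vector $\mathbf y$ an *anchor* if some periodic schedule $\mathbf b_{\mathbf y}$ is optimal from $\mathbf y$ and plays no arm with $y^i=\infty$. Let $U(\mathbf y)$ be the open set of vectors that agree with $\mathbf y$ in its finite coordinates.

If $\mathbf z\in U(\mathbf y)$, then $\mathbf z\le\mathbf y$, so
$$V(\mathbf z)\ge V(\mathbf y)=J(\mathbf y,\mathbf b_{\mathbf y})=J(\mathbf z,\mathbf b_{\mathbf y})\ge V(\mathbf z). \tag{5}$$
Thus $\mathbf b_{\mathbf y}$ is optimal throughout $U(\mathbf y)$.

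*Claim.* Along every $\omega\in\mathcal O$, the ages lie in $U(\mathbf y)$ at some time $t\ge1$, for some anchor $\mathbf y$.

Let $\mathcal O'\subseteq\mathcal O$ be the closure of $\{S^t\omega:t\ge1\}$. For $\omega'\in\mathcal O'$, let $I(\omega')$ be the set of arms that have age $\infty$ and are never played. Choose $\omega'$ with $|I(\omega')|$ maximal.

Suppose that an arm $i\notin I(\omega')$ is passive for arbitrarily long stretches along $\omega'$. Shift to the midpoints of longer and longer stretches, and take a convergent subsequence. The limit lies in $\mathcal O'$, and its set $I$ contains $I(\omega')\cup\{i\}$. This contradicts maximality.

So every arm outside $I(\omega')$ is played infinitely often, at bounded intervals. Hence some age vector $\mathbf y$, infinite exactly on $I(\omega')$, occurs twice along $\omega'$. Repeating the segment between the two occurrences is optimal, so $\mathbf y$ is an anchor. It is the age vector of a point of $\mathcal O'$, and $U(\mathbf y)$ is open. This proves the claim.

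For each $t$ and $\mathbf y$, the pairs whose ages at time $t$ lie in $U(\mathbf y)$ form an open set. By compactness, there are a time $T$ and a finite set $\mathcal Y$ of anchors such that $\mathcal O$ is contained in the open set
$$\mathcal U=\{\omega:\text{the ages at some time }t\in[1,T]\text{ lie in }U(\mathbf y)\text{ for some }\mathbf y\in\mathcal Y\}.$$
By (5), from every $\mathbf k$ there is an optimal schedule consisting of at most $T$ steps followed by some $\mathbf b_{\mathbf y}$ with $\mathbf y\in\mathcal Y$. There are finitely many such schedules.

#### 5.3.2 Proof of Theorem 3, Part 2

The limit $R^i(\infty)$ is a computable rational, obtained from (1) and the Cesàro limit of the powers of the passive matrix. Define $J_\ell$ and $V_\ell$ by replacing $R^i(k)$ with $R^i(\infty)$ for $k\ge\ell$. Then $V_\ell\le V$, and $V_\ell$ is non-increasing in each age. It can be computed exactly by a finite dynamic program.

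We show that, for each $\mathbf k$, we have $V_\ell(\mathbf k)=V(\mathbf k)$ for all large $\ell$.

On the compact complement of $\mathcal U$, the function $J-V$ is bounded away from zero. Also $J_\ell\to J$ uniformly. So for large $\ell$, every $J_\ell$-optimal pair lies in $\mathcal U$. Put $\mathcal F=\mathcal Y\cup\{\mathbf k\}$, and take $\ell$ also larger than $T$ plus every finite age that occurs in $\mathcal F$. Let
$$\Delta=\max_{\mathbf x\in\mathcal F}\bigl(V(\mathbf x)-V_\ell(\mathbf x)\bigr)\ge0.$$

From $\mathbf x\in\mathcal F$, follow a $J_\ell$-optimal schedule until it reaches some $\mathbf z\in U(\mathbf y)$, with $\mathbf y\in\mathcal Y$, at a time $t\in[1,T]$. These $t$ steps cost the same in both problems. By (5), $V(\mathbf z)=V(\mathbf y)$. By monotonicity, $V_\ell(\mathbf z)\ge V_\ell(\mathbf y)$. Hence
$$V(\mathbf x)-V_\ell(\mathbf x)\le\beta^t\bigl(V(\mathbf z)-V_\ell(\mathbf z)\bigr)\le\beta\Delta .$$
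So $\Delta\le\beta\Delta$, and $\Delta=0$.

The cost of an eventually periodic schedule is a computable rational. The algorithm enumerates all pairs of a level $\ell$ and an eventually periodic schedule $\mathbf a$, and stops when $J(\mathbf k,\mathbf a)=V_\ell(\mathbf k)$. Its answer is correct because $V_\ell\le V\le J$. It terminates by Part 1 and the equality just proved. ∎

## 6. Conclusion

The restart property makes each partially observable arm indexable and reduces its belief to an age, but it does not make the multi-armed problem solvable. Four fixed arms can have no computable optimal policy, and with five arms no algorithm recognizes when the Whittle index policy is optimal. Under the restart property and the cost assumption alone, the approximate methods of [1] therefore cannot be replaced by exact ones. In model A, the additional condition that arms only deteriorate restores exact solvability.

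Three questions are not settled here. Our construction uses passive chains with periodic recurrent classes, and we do not know whether aperiodic chains suffice. We do not know whether fewer than four arms suffice. Finally, Theorem 3 relies on the deterministic evolution of the ages, and computability for ageing arms in model B remains open.

## References

[1] N. Akbarzadeh, A. Mahajan, Two families of indexable partially observable restless bandits and Whittle index computation, Performance Evaluation 163 (2024) 102394.

[2] P. Whittle, Restless bandits: activity allocation in a changing world, Journal of Applied Probability 25A (1988).

[3] V. Tripathi, E. Modiano, A Whittle index approach to minimizing functions of age of information, arXiv:1908.10438.

[4] K. Avrachenkov, A. Piunovskiy, Y. Zhang, Threshold structure of optimal policies in restart POMDPs, arXiv:2608.10936.

[5] C. H. Papadimitriou, J. N. Tsitsiklis, The complexity of optimal queuing network control, Mathematics of Operations Research 24 (1999).

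[6] S. Guha, K. Munagala, P. Shi, Approximation algorithms for restless bandit problems, Journal of the ACM 58 (2010).

[7] R. Kleinberg, A. Mishra, NP-hardness and a PTAS for the pinwheel problem, arXiv:2604.13974.

[8] D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis, T. Tolias, Pinwheel scheduling is PSPACE-complete, arXiv:2611.34869.

[9] O. Madani, S. Hanks, A. Condon, On the undecidability of probabilistic planning and related stochastic optimization problems, Artificial Intelligence 147 (2003).

[10] K. Chatterjee, D. Lurie, R. Saona, B. Ziliotto, Ergodic unobservable MDPs: decidability of approximation, arXiv:2405.12583.

[11] R. Alur, D. L. Dill, A theory of timed automata, Theoretical Computer Science 126 (1994).

[12] M. L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.

[13] J. H. Conway, Unpredictable iterations, Proceedings of the Number Theory Conference, Boulder, 1972.

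[14] A. Y. Ng, D. Harada, S. Russell, Policy invariance under reward transformations: theory and application to reward shaping, ICML, 1999.

[15] S. Akshay, T. Antonopoulos, J. Ouaknine, J. Worrell, Reachability problems for Markov chains, Information Processing Letters 115 (2015).

[16] S. Anily, C. A. Glass, R. Hassin, The scheduling of maintenance service, Discrete Applied Mathematics 82 (1998).

[17] H. Rogers, Theory of Recursive Functions and Effective Computability, McGraw-Hill, 1967.
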